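# Sharp Sensitivity Bounds for Longitudinal Path-Specific Effects under Correlated Gaussian Structural Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge g-formula relies on independence between structural errors attached to conflicting treatment histories. We study how wrong it can be when these errors are dependent. We retain single-world independence, leave the structural functions unrestricted, and take the errors to be jointly Gaussian, of any dimension, with correlation between assignment patterns at most $\kappa<1$. For finite-valued variables and any number of patterns, the Kullback–Leibler divergence between the edge g-formula and the true counterfactual law is at most $\kappa^2/(1-\kappa)$ times an identified entropy. For a time-averaged outcome in a positive, homogeneous, finite Markov model with two patterns, we find the exact limit of the identified set as the number of visits grows. It is given by a convex program, for every $0<\kappa<1$. With more patterns, inner and outer programs agree to first order in $\kappa$. For a binary terminal outcome with risks bounded away from zero and one, we find the sharp bounds, up to an error that vanishes with $\kappa$, when only the outcome error is correlated with other errors. A continuous mediator can make the bounds vacuous for every $\kappa>0$, and a Gaussian-copula restriction restores an informative bound.

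**Keywords:** Causal mediation analysis; Cross-world independence; Edge g-formula; Entropy; Partial identification; Sensitivity analysis.

## 1. Introduction

A path-specific effect describes what would happen if treatment acted along some causal pathways and not along others (Pearl, 2001; Avin et al., 2005). Its definition combines potential values from different treatment histories, or *worlds*. When the structural errors are independent and there is no recanting witness, it is identified by the edge g-formula (Shpitser and Tchetgen Tchetgen, 2016). Ou et al. (2026) developed efficient estimators of this functional for repeated treatments and general sequences of mediators. No experiment, however, can enforce independence across worlds (Robins and Richardson, 2010). An investigator needs to know whether approximate independence is enough, and whether small violations accumulate over follow-up.

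Most existing answers concern a single treatment occasion. Robins and Richardson (2010) and Miles et al. (2017) bound the direct effect without cross-world independence. Imai et al. (2010) vary the correlation between two errors in a linear model, and Daniels et al. (2012) use a Gaussian copula for potential mediators. Tchetgen Tchetgen and Shpitser (2012), Ding and VanderWeele (2016) and Ohnishi and Li (2026) specify or bound the strength of mediator–outcome confounding. Levis and Bonvini (2026) treat recanting witnesses. The longitudinal analysis of Ou et al. (2026) requires user-specified functions of the whole trajectory. It covers two assignment patterns and discrete mediators, and leaves several patterns and continuous variables open.

We use a single correlation parameter $\kappa$ and obtain three main results.

*First,* for finite-valued variables, any observed law and any number of patterns, the worst-case bias for a bounded outcome is at most of order $\kappa\sqrt H$. Here $H$ is the entropy of the trajectory under the edge g-formula (Theorem 1).

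*Second,* for time-averaged outcomes in positive, homogeneous, finite Markov models, we determine the long-run identified set (Theorem 2). The answer is exact at every $\kappa\in(0,1)$ for two patterns, and exact to first order in $\kappa$ for any number. To first order, the bounds are the edge g-formula plus or minus $\kappa\sigma\sqrt{2h^*}$, where $\sigma^2$ is a long-run variance and $h^*$ an entropy rate.

*Third,* for binary terminal outcomes we obtain asymptotically sharp bounds, without a Markov assumption, when only the outcome error is correlated with other errors (Theorem 3). Under uniform positivity, and if a fixed fraction of the $N$ intermediate variables lies outside the outcome's world, the tolerable correlation has exact order $N^{-1/2}$.

The results rest on one observation: a nested counterfactual is the transcript of a conversation among worlds. Each world sees its own errors and the values announced so far, and announces the next variable. The edge g-formula is the law of the transcript when the inputs are independent. Bias therefore measures how well the speakers can detect correlation.

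For two speakers, Hadar et al. (2019) proved the optimal information inequality for this problem, building on Liu et al. (2017). We use their inequality, and their device of shifting a correlation by shared randomness. Our inequality for any number of speakers has a different proof, through Gaussian measures of product sets, in the spirit of Chakrabarti and Regev (2012). Our constructions combine the maximum scheme of Hadar and Shayevitz (2019), its binned form in Hadar et al. (2019), the interval algorithm of Han and Hoshi (1997), and blockwise signalling through actions as in Gossner et al. (2006). To our knowledge, the link to mediation, the inequality for several speakers and the resulting identified sets are new.

Section 2 sets out the model. Sections 3–5 state the results, Section 6 gives examples, and Section 7 discusses limitations. All proofs are in the Supplementary Materials.

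## 2. Target parameter and sensitivity model

There are $K$ binary treatments, each followed by intermediate variables. We work within a stratum of the baseline covariates and suppress it. Number the intermediate variables $X_1,\dots,X_N$ in temporal order and put $X_{N+1}=Y$. Unless stated otherwise, the intermediate variables are finite-valued and $Y\in[0,1]$.

An edge-consistent path set $\rho$ assigns a treatment history $\mathbf a_j$ to node $j$. Following Ou et al. (2026), fix distinct full histories $\mathbf a^{(0)}=\mathbf a_Y,\mathbf a^{(1)},\dots,\mathbf a^{(S)}$, with $S\ge1$. Fix also a *class* $s(j)$ for each node, such that $\mathbf a_j$ is a prefix of $\mathbf a^{(s(j))}$. Longitudinal natural direct and indirect effects have $S=1$.

Let $X_j(\mathbf b,x_{<j})$ be the potential value of node $j$ when earlier treatments are set by $\mathbf b$ and earlier nodes to $x_{<j}$. The nested counterfactuals are $X_j^\rho=X_j(\mathbf a_j,X^\rho_{<j})$. Write $Q$ for their joint law. The target is $\psi^\rho=E(Y^\rho)$. We make three assumptions.

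**A1.** Consistency holds, and every combination of treatment and intermediate values has positive probability.

**A2.** For each fixed $(\mathbf b,x)$, the corresponding potential values of all treatments, intermediate variables and the outcome are mutually independent.

**A3($\kappa$).** There are jointly Gaussian vectors $\epsilon_0,\dots,\epsilon_S$, each standard normal of arbitrary finite dimension, with joint covariance $I+\Gamma$ and operator norm $\|\Gamma\|\le\kappa$. Each $X_j(\mathbf a_j,x_{<j})$ is a measurable function of $(x_{<j},\epsilon_{s(j)})$.

Assumption A2 is the single-world model of Robins (1986). Assumption A3(0) holds in every structural model with independent errors, since each error can be written as a function of a normal variable. Within a class, A3 allows any dependence compatible with A2. When $S=1$, $\|\Gamma\|$ is the largest correlation between a function of $\epsilon_0$ and a function of $\epsilon_1$.

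Let $f_j(\cdot\mid x_{<j})$ be the observed law of $X_j$ given treatment history $\mathbf a_j$ and $X_{<j}=x_{<j}$. Define
$$
F_s(x)=\prod_{j:\,s(j)=s}f_j(x_j\mid x_{<j}),\qquad G(x)=\prod_{s=0}^S F_s(x),\qquad \psi=E_G(Y),
$$
with the same notation for partial histories. Thus $\psi$ is the edge g-formula.

The *identified set* $\Theta(\kappa)$ consists of the values of $\psi^\rho$ over all models that satisfy A1–A3($\kappa$) and generate the observed law $P$. A mean under a single treatment history is identified by A1–A2. Bounds on a contrast with such a mean follow by subtraction.

Let $\gamma$ denote standard Gaussian measure. Let $E_s(x)$ be the set of $\epsilon_s$ for which $X_j(\mathbf a_j,x_{<j})=x_j$ at every node of class $s$. For finite-valued variables, A1–A2 give
$$
Q(x)=\Pr\{\epsilon_s\in E_s(x)\text{ for all }s\},\qquad \gamma\{E_s(x)\}=F_s(x). \tag{1}
$$
In particular, $Q\le F_s$ for each $s$, and $Q=G$ when $\Gamma=0$.

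## 3. An entropy bound and inference

Write $H$ for entropy and $\mathrm{KL}$ for Kullback–Leibler divergence, in natural logarithms.

**Theorem 1 (Entropy bound).** *Suppose A1–A3($\kappa$) hold with $\kappa<1$, and $Y$ is finite-valued. For every $K$, $N$ and $S$,*
$$
\mathrm{KL}(G\|Q)\le\frac{\kappa^2}{1-\kappa}H(G),\qquad \mathrm{KL}(Q\|G)\le\frac{\kappa^2}{(1-\kappa)^2}H(Q). \tag{2}
$$

Neither the number of worlds nor the dimension of the errors appears. Theorem 2 implies that the leading term $\kappa^2$ in the second inequality cannot be improved. The right side of the first inequality is identified, which gives a usable interval.

**Corollary 1.** *Suppose A1–A3($\kappa$) hold with $\kappa<1$ and $Y\in[0,1]$. Let $H_X$ be the entropy of $(X_1,\dots,X_N)$ under $G$, and let $\mathrm{kl}$ be the divergence between two Bernoulli laws. Then*
$$
\mathrm{kl}(\psi\|\psi^\rho)\le\frac{\kappa^2}{1-\kappa}(H_X+\log2). \tag{3}
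$$

If the assumptions hold given baseline covariates, joint convexity of $\mathrm{kl}$ extends (3) to the marginal means, with $H_X$ averaged over covariates. For inference, bound $H_X$ by the logarithm of the number of trajectories. Then take the union of the intervals (3) over a confidence interval for $\psi$, such as one from Ou et al. (2026). The union covers $\psi^\rho$ whenever the original interval covers $\psi$.

## 4. Sharp bounds for cumulative outcomes

Consider outcomes such as the fraction of visits at which blood pressure is controlled. Assume the following.

**B1.** Visit $k$ records $V_k=(X_{k,1},\dots,X_{k,R})$ in a fixed finite product space $\mathcal V$, and each component has at least two values. Component $r$ has class $s(r)$, and every class occurs. The histories $\mathbf a^{(s)}$ are initial segments of fixed, distinct, infinite sequences.

**B2.** Under its assigned history, $X_{k,r}$ has observed law $f_r(\cdot\mid V_{k-1},X_{k,<r})>0$, with $V_0$ fixed.

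**B3.** $Y=K^{-1}\sum_{k=1}^K y(V_k)$ for a function $y:\mathcal V\to[0,1]$.

Condition B2 concerns only the observed law. The counterfactual process need not be Markov.

Let $\mathcal Q$ be the set of laws of a pair $(V,V')\in\mathcal V^2$ with equal marginals. For $q\in\mathcal Q$, put
$$
h(q)=H_q(V'\mid V),\qquad \ell_s(q)=-E_q\sum_{r:\,s(r)=s}\log f_r(V'_r\mid V,V'_{<r}).
$$
Define
$$
\mathcal I(\kappa)=\Big\{E_q\,y(V'):\ q\in\mathcal Q,\quad \max_s\ell_s(q)\le h(q),\quad \sum_{s}\ell_s(q)\le(1+\kappa^2)h(q)\Big\}. \tag{4}
$$
Since $h$ is concave and each $\ell_s$ is linear, this is a compact interval. Its endpoints solve convex programs in $|\mathcal V|^2$ variables.

Under $G$, the visits form a Markov chain. Let $q^*$ be its stationary pair law, $\psi^*=E_{q^*}y(V')$, $h^*=h(q^*)$ and $\sigma^2=\lim_K K\operatorname{Var}_G(Y)$. Write $\Theta_K(\kappa)$ for the identified set with $K$ visits.

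**Theorem 2 (Long-run identified set).** *Suppose A1–A3($\kappa$) and B1–B3 hold, with $0<\kappa<1$.*

*(a) If $S=1$, then $\Theta_K(\kappa)$ converges to $\mathcal I(\kappa)$ in Hausdorff distance as $K\to\infty$.*

*(b) For every $S$, each point of $\mathcal I(\kappa)$ is a limit of points of $\Theta_K(\kappa)$. Each limit point of these sets lies in $\mathcal I\{\kappa/(1-\kappa)\}$.*

*(c) For every $S$, the endpoints of both intervals in (b) are*
$$
\psi^*\pm\kappa\sigma\sqrt{2h^*}+o(\kappa)\qquad(\kappa\to0).
$$

The quantity $\sum_s\ell_s(q)-h(q)$ is the divergence per visit from the edge g-formula. So the last constraint in (4) says that this divergence is at most $\kappa^2$ times the entropy rate. The other constraints come from A2. With two patterns there are no further restrictions.

The entropy in (c) includes every class. Randomness generated in one world can thus bias that same world's variables, although A2 holds. It does so by passing through a variable of another world and returning.

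## 5. Terminal outcomes and continuous mediators

Now let $Y$ be binary, with $\mu(x)=f_{N+1}(1\mid x)$. Let $\mathbb L$ contain the nodes whose assignment is not a prefix of $\mathbf a_Y$, and place all other nodes in class 0. Put
$$
T(x)=-\sum_{j\in\mathbb L}\log f_j(x_j\mid x_{<j}).
$$

Like Ou et al. (2026), we first allow violations only between $\mathbb L$ and $Y$. In this *outcome submodel*, $\epsilon_0=(\epsilon_{\mathbb M},\epsilon_Y)$. The outcome uses only $\epsilon_Y$, and the other nodes of class 0 use only $\epsilon_{\mathbb M}$. The only nonzero blocks of $\Gamma$ link $\epsilon_Y$ to $\epsilon_1,\dots,\epsilon_S$. Write $\Phi$ for the standard normal distribution function.

**Theorem 3 (Probit bounds).** *Suppose A1–A3($\kappa$) hold and $\delta\le\mu\le1-\delta$ for some $\delta>0$. In the outcome submodel, the supremum and infimum of the identified set differ from*
$$
E_G\,\Phi\Big[\Phi^{-1}\{\mu(X)\}\pm\kappa\sqrt{2T(X)}\Big] \tag{5}
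$$
*by at most $\eta_{S,\delta}(\kappa)$. This error tends to zero with $\kappa$, and does not otherwise depend on $P$, $K$ or $N$.*

The approximation is informative when $\kappa^2T$ is of order one or larger. With Theorem 1, it locates the threshold in the full model.

**Corollary 2.** *Fix $S$ and $\delta>0$. Let $N\to\infty$ along any observed laws with binary $Y$, $\delta\le f_j\le1-\delta$ for all $j$, and $|\mathbb L|\ge\delta N$. The diameter of $\Theta(\kappa_N)$ tends to zero if and only if $\kappa_N\sqrt N\to0$. It tends to one if and only if $\kappa_N\sqrt N\to\infty$.*

For variables in Euclidean spaces, fix versions of the kernels $f_j$. Replace A1 by the requirement that $X_j(\mathbf a_j,x_{<j})$ have law $f_j(\cdot\mid x_{<j})$.

**Proposition 1 (Continuous variables).** *Suppose A2 and A3($\kappa$) hold, with $0<\kappa<1$.*

*(a) Let $Y$ be binary with $0<\mu<1$. Suppose some node in $\mathbb L$ is real-valued with continuous conditional distribution functions. Then $\inf\Theta(\kappa)=0$ and $\sup\Theta(\kappa)=1$.*

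*(b) Suppose instead that each $X_j(\mathbf a_j,x_{<j})$, including the outcome, depends on the errors only through $d_j$ linear scores $O_j(x_{<j})^\top\epsilon_{s(j)}$. Suppose that, along every fixed $x$, the scores of each class are independent standard normal. Then, for any $S$ and variables of any type,*
$$
\mathrm{KL}(G\|Q)\le\frac{\kappa^2}{2(1-\kappa)}\sum_{j=1}^{N+1}d_j .
$$

By (a), identification is discontinuous at independence. Part (b) covers Gaussian-copula models for the potential values, in which each scalar node has one score.

## 6. Illustrations

**Example 1.** Suppose each visit records two binary variables of different classes, both fair coins given the past. Let $y$ be the first variable. The edge g-formula equals $1/2$, and (4) becomes
$$
\mathcal I(\kappa)=\big\{p:\ H_2(p)\ge(1-\kappa^2)/(1+\kappa^2)\big\},
$$
where $H_2$ is binary entropy in bits. The sharp long-run interval is approximately $[0.417,0.583]$ at $\kappa=0.1$ and $[0.265,0.735]$ at $\kappa=0.3$.

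**Example 2.** A familiar model already produces the $\sqrt N$ growth. Take one treatment and independent standard normal pairs $(Z_j,W_j)$ with correlation $\kappa$. Let $X_j(1)=\operatorname{sign}(Z_j)$ and $Y(0,x)=N^{-1/2}\sum_jW_jx_j$. Let all other potential values be independent, with matching marginal laws.

The observed variables are then mutually independent, and $\psi=0$. Yet $E[Y\{0,X(1)\}]=\kappa\sqrt{2N/\pi}$. The $W_j$ are subject-specific slopes, and the bias is analogous to the covariance term in multilevel mediation (Kenny et al., 2003). It is about two thirds of the extremal shift $\kappa\sqrt{2N\log2}$ in (5).

## 7. Discussion

In this model, sensitivity to cross-world dependence is governed by the entropy of the intermediate process. Sampling error vanishes as subjects are added, but this bias does not. For a terminal outcome, its worst case grows as more variables are recorded.

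The results have several limits. The sharp bounds are asymptotic in $K$ or $\kappa$, and the models that approach them use many error coordinates. For $S\ge2$ and fixed $\kappa$, we have not closed the gap in Theorem 2(b). It would close if $\mathrm{KL}(Q\|G)\le\kappa^2H(Q)$ held for any number of worlds. We retain A2, so ordinary unmeasured confounding is not covered.

Finally, some restriction on the form of the dependence is necessary. Let $X(1)$ be uniform on an even number $M$ of values. Let $Y(0,x)$ indicate whether $x$ belongs to a random set of size $M/2$, drawn uniformly among those containing $X(1)$. The maximal correlation between the set and $X(1)$ is $(M-1)^{-1/2}$, but $\psi=1/2$ and $\psi^\rho=1$. Theorem 1 thus fails for general errors if $\kappa$ only bounds their maximal correlation.

---

# Supplementary Materials

## S1. Proofs for the entropy bound

**Lemma S1.** *Let $\Delta$ be symmetric, with zero diagonal blocks and $\|\Delta\|\le1$. Let $E=E_0\times\dots\times E_S$ have positive measure. Put $Z(t)=\Pr\{N(0,I+t\Delta)\in E\}$ and $L=-\log Z$. Then*
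$$
L''(t)\le\frac{2L(t)}{(1-t)^2},\qquad 0\le t<1 .
$$

*Proof.* **The case $t=0$.** Let $\nu=\gamma(\cdot\mid E)$, with mean $m$ and covariance $V$. The blocks are independent under $\nu$, so $V$ is block diagonal.

At $t=0$, the first two derivatives of the log density are $e^\top\Delta e/2$ and $-e^\top\Delta^2e+\operatorname{tr}(\Delta^2)/2$. Independence of the blocks gives
$$
\operatorname{Var}_\nu(e^\top\Delta e/2)=m^\top\Delta V\Delta m+\tfrac12\operatorname{tr}(\Delta V\Delta V).
$$
Adding the $\nu$-mean of the second derivative yields
$$
-L''(0)=-|\Delta m|^2+m^\top\Delta V\Delta m+\tfrac12\operatorname{tr}\big[\{\Delta(V-I)\}^2\big].
$$

Work in an eigenbasis of $V$, with eigenvalues $v_a>0$, and set $u_a=v_a-1-\log v_a\ge0$. Then
$$
(v_a-1)(v_b-1)+u_a+u_b=v_av_b-1-\log(v_av_b)\ge0 .
$$
Since $\sum_b\Delta_{ab}^2\le1$, it follows that
$$
\tfrac12\sum_{a,b}\Delta_{ab}^2(v_a-1)(v_b-1)\ge-\sum_au_a .
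$$
Hence
$$
L''(0)\le|m|^2+\sum_au_a=2\,\mathrm{KL}\{N(m,V)\|\gamma\}\le2\,\mathrm{KL}(\nu\|\gamma)=2L(0).
$$
The last inequality holds because the Gaussian law maximizes entropy for a given covariance.

**General $t$.** Let $U\sim N\{0,t(I+\Delta)\}$. A vector with covariance $I+(t+\tau)\Delta$ can be written as $U+\sqrt{1-t}\,e$, where $e$ is independent of $U$ and has covariance $I+\tau\Delta/(1-t)$. Thus
$$
Z(t+\tau)=E\,Z_U\{\tau/(1-t)\},
$$
where $Z_U$ is the function $Z$ for the product set $(E-U)/\sqrt{1-t}$.

The derivatives of $Z_U$ near zero are bounded uniformly in $U$, so we may differentiate under the expectation. The case $t=0$ gives $Z_U''\ge (Z_U')^2/Z_U+2Z_U\log Z_U$ at zero. The Cauchy–Schwarz and Jensen inequalities now give
$$
Z''(t)\ge\frac{Z'(t)^2}{Z(t)}+\frac{2Z(t)\log Z(t)}{(1-t)^2},
$$
which is the claim. ∎

**Proof of Theorem 1.** The case $\kappa=0$ is immediate. Otherwise take $\Delta=\Gamma/\kappa$, and apply Lemma S1 to $\prod_sE_s(x)$ for each $x$ with $G(x)>0$. By (1), $Z_x(0)=G(x)$ and $Z_x(\kappa)=Q(x)$. These sets partition the space up to a null set, so $\sum_xZ_x(t)L_x'(t)=0$.

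If $w\ge0$ solves $w''=2w/(1-t)^2$, then $wL_x'-w'L_x$ is nonincreasing. We use the solutions
$$
w_1(t)=\frac13\Big\{\frac{(1-t)^2}{1-\kappa}-\frac{(1-\kappa)^2}{1-t}\Big\},\qquad 
w_2(t)=\frac13\Big\{\frac1{1-t}-(1-t)^2\Big\}.
$$
Both are nonnegative on $[0,\kappa]$. They satisfy $w_1(\kappa)=w_2(0)=0$ and $-w_1'(\kappa)=w_2'(0)=1$. Therefore
$$
L_x(\kappa)\le w_1(0)L_x'(0)-w_1'(0)L_x(0),\qquad L_x(0)\le w_2'(\kappa)L_x(\kappa)-w_2(\kappa)L_x'(\kappa).
$$
Average the first inequality under $G$ and the second under $Q$. The terms in $L_x'$ vanish, leaving
$$
\mathrm{KL}(G\|Q)\le\frac{\kappa^2(3-\kappa)}{3(1-\kappa)}H(G),\qquad \mathrm{KL}(Q\|G)\le\frac{\kappa^2(3-2\kappa)}{3(1-\kappa)^2}H(Q).
$$
These imply (2). ∎

**Proof of Corollary 1.** Replace $Y$ by the indicator that it exceeds an independent uniform variable, generated from a new coordinate of $\epsilon_0$. Both means are unchanged, and $H(G)\le H_X+\log2$. Apply Theorem 1 and the data-processing inequality. ∎

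## S2. Constructing causal models

A variable is *fresh* if it is generated from new error coordinates that are independent of everything else. In each construction, all potential values other than the $X_j(\mathbf a_j,\cdot)$ are generated independently, with the conditional laws prescribed by $P$. This includes those of the treatments.

It then suffices to check one condition. For each $(\mathbf b,x)$, the variables $X_j(\mathbf a_j,x_{<j})$ with $\mathbf a_j$ a prefix of $\mathbf b$ must be independent, with laws $f_j$. This condition gives both A2 and the observed law $P$.

**Lemma S2 (Completion).** *Fix a class $s$. Suppose measurable sets $B_s(x_{\le j})$ of values of $\epsilon_s$ decrease along each history, and are disjoint across values of $x_j$ when $s(j)=s$. Suppose also that*
$$
\gamma\{B_s(x_{\le j})\}\le F_s(x_{\le j})\quad\text{for all }x_{\le j}. \tag{S1}
$$
*Then the potential values of class $s$ can be defined from $\epsilon_s$ and fresh variables with two properties. Along each $x$, they are independent with laws $f_j$. At each node $j$ of the class, $X_j(\mathbf a_j,x_{<j})=x_j$ on $B_s(x_{\le j})$.*

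*Proof.* We build sets $E(x_{\le j})\supset B_s(x_{\le j})$ of measure $F_s(x_{\le j})$, starting from the whole space. At a node of another class, keep the previous set.

At a node of class $s$, partition $E(x_{<j})$ into sets $E(x_{\le j})\supset B_s(x_{\le j})$ of the required measures. This is possible by (S1), because $\gamma$ has no atoms. On $E(x_{<j})$, let $X_j(\mathbf a_j,x_{<j})$ be the label of the part containing $\epsilon_s$. Elsewhere, let it be a fresh draw from $f_j$.

The set $E(x_{<j})$ is exactly the event that the earlier potential values of the class agree with $x$. So, whatever those values are, the new one has conditional law $f_j$. ∎

We also use the *interval rule*. A class holds a uniform variable $\omega\in[0,1)$ and starts from the interval $[0,1)$. At each of its nodes, it splits the current interval in proportion to a given kernel. It outputs the label of the piece containing $\omega$, and keeps that piece.

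If the classes hold independent uniform variables, the trajectory follows the given kernels. The trajectory also determines an interval containing each $\omega$. The length of this interval is the product of that class's kernel values.

Finally, we record a reduction:

**(R)** Two standard normal vectors with cross-covariance of norm at most $\kappa$ have the same joint law as linear functions of $Z$ and of $W$, respectively. Here the $(Z_i,W_i)$ are independent standard normal pairs with correlation exactly $\kappa$.

To see this, pass to canonical coordinates. A canonical correlation $\kappa_i\le\kappa$ is obtained from $Z_i$ and $(\kappa_i/\kappa)W_i+(1-\kappa_i^2/\kappa^2)^{1/2}W_{i'}$, where $i'$ indexes an unused pair.

## S3. Proof of Theorem 2

Under B3 the outcome is a function of the trajectory, so we omit it from the nodes.

### S3.1 Outer bounds

We use the following result of Hadar et al. (2019, equation (10), from their Theorems 4 and 5). Two parties observe the two sides of independent standard normal pairs with correlation $\kappa$, and run an interactive protocol with transcript $\Pi$. Consider the joint law of $\Pi$ and one party's input. Its divergence from the corresponding law at correlation zero is at most $\kappa^2$ times the mutual information between $\Pi$ and both inputs.

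When $S=1$, the trajectory $X^\rho$ is such a transcript, by (R). Data processing gives $\mathrm{KL}(Q\|G)\le\kappa^2H(Q)$. Together with Theorem 1, this shows that
$$
\mathrm{KL}(Q\|G)\le\bar\kappa^2H(Q),
$$
where $\bar\kappa=\kappa$ if $S=1$, and $\bar\kappa=\kappa/(1-\kappa)$ in general.

Let $q_K$ be the average over $k$ of the law of $(V_{k-1},V_k)$ under $Q$. Its marginals differ by at most $1/K$, and $\psi^\rho=E_{q_K}y(V')$. The chain rule and concavity give $H(Q)\le Kh(q_K)$. Also $E_Q(-\log F_s)=K\ell_s(q_K)$. Since $Q\le F_s$, we obtain
$$
K\ell_s(q_K)\le H(Q),\qquad K\sum_s\ell_s(q_K)=H(Q)+\mathrm{KL}(Q\|G)\le(1+\bar\kappa^2)H(Q).
$$
Every limit point of $q_K$ is therefore feasible for $\mathcal I(\bar\kappa)$.

### S3.2 Attainment

The law $q^*$ is positive and satisfies all constraints in (4) strictly, because there are at least two classes and each has positive entropy. By mixing with $q^*$, it suffices to attain $E_qy(V')$ for a positive, strictly feasible $q$.

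Let $q_r$ be the conditional law of $V_r'$ given $(V,V'_{<r})$. Let $h_s>0$ be the sum of the conditional entropies of the $q_r$ over class $s$. Put $h=\sum_sh_s=h(q)$ and $D_s=\ell_s(q)-h_s\ge0$. Strict feasibility says that, for some $\lambda\in(0,\kappa^2)$,
$$
D_s<h-h_s,\qquad \sum_sD_s<\lambda h .
$$

We design rules under which the trajectory follows $q$ with high probability. Each class continues to follow its rule only on an event that is rare under its own marginal law. The correlation makes these events occur together, and their rarity gives (S1).

**Step 1: allocating rates.** Choose $g_s>0$ with $\sum_sg_s=h$ and $D_s<\lambda g_s\le h-h_s$. This is possible because $\sum_sD_s/\lambda<h<\sum_s(h-h_s)/\lambda$.

Among nonnegative matrices $(\alpha_{ts})$ with row sums $h_t$ and column sums $g_s$, choose one of minimal trace. Suppose $\alpha_{ss}>0$ and $\alpha_{tu}>0$ for some $t,u\ne s$. Moving mass from these entries to $(s,u)$ and $(t,s)$ would reduce the trace. So if $\alpha_{ss}>0$, all mass lies in row $s$ or column $s$, and $\alpha_{ss}=h_s+g_s-h$. In either case,
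$$
\alpha_{ss}\le(1-\lambda)g_s. \tag{S2}
$$

A *channel* has an owner class, a different partner class, a rate $w>0$, and a share $\beta\in\{0,\lambda w\}$. It places a *load* of $w-\beta$ on the owner and $\beta$ on the partner. It gives a *credit* of $w$ to the owner and $\lambda w$ to the partner.

For each $t\ne s$, put
$$
w_{ts}=\frac{\alpha_{ts}\alpha_{ss}}{(1-\lambda)(g_s-\alpha_{ss})}
$$
and create two channels, omitting any of rate zero:

- one with owner $s$, partner $t$, rate $w_{ts}$ and share $\lambda w_{ts}$;
- one with owner $t$, partner $s$, rate $\alpha_{ts}-\lambda w_{ts}$ and share $0$.

The second rate is nonnegative by (S2). For fixed $s$, these channels have total rate $g_s$. They place load $\alpha_{ts}$ on each class $t$, including $t=s$. Credit equals load for every class except $s$, whose credit exceeds its load by $\lambda g_s$.

Over all channels, class $s$ therefore has load $h_s$ and credit $h_s+\lambda g_s>\ell_s(q)$. Multiply all rates and shares by $1-\eta$, for a small $\eta>0$. The load becomes $(1-\eta)h_s$, and the credit $c_s$ still exceeds $\ell_s(q)$.

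**Step 2: one use of a channel.** Let $n$ be large and fix $\lambda'\in(\lambda,\kappa^2)$. Take a new array of independent standard normal pairs with correlation $\kappa$, with $\lceil e^{n(w-\beta)}\rceil$ rows and $\lceil e^{n\beta}\rceil$ columns. The owner holds the first member of each pair, and the partner holds the second.

Let $(I,J)$ be the location of the owner's maximum. It is uniform on the array. Put $\tau=\sqrt{2\lambda'nw}$.

The partner's entry at $(I,J)$ is $\kappa\sqrt{2nw}\{1+o_p(1)\}$, so it exceeds $\tau$ with probability tending to one. Given $(I,J)$, each of the partner's other entries is stochastically no larger than a standard normal variable. The probability that one of them in row $I$ exceeds $\tau$ is at most $\lceil e^{n\beta}\rceil e^{-\lambda'nw}\to0$. A partner who is told $I$ thus recovers $J$, with probability tending to one, by taking the largest entry in that row.

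For a fixed location, define two *checks*. The owner checks that its maximum is there, an event of $\gamma$-measure at most $e^{-nw}$. The partner checks that its entry there exceeds $\tau$, an event of $\gamma$-measure at most $e^{-\lambda nw}$.

**Step 3: the rules.** Let $k_0$ be a visit by which the histories $\mathbf a^{(s)}$ are pairwise distinct. Generate the first $k_0$ visits with fresh variables, and restart the clock from the state reached. Each treatment history is compatible with at most one class among the later nodes. By Section S2, it now suffices to apply Lemma S2 to each class separately.

Divide the later visits into $m$ blocks of length $n$, with $m$ fixed and fewer than $m$ visits left over. The first $m_0$ blocks are *start-up blocks*, where $m_0$ is chosen in Step 4. The rest are *main blocks*.

In each main block, open one new use of every channel. The message of class $s$ has two parts:

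- the row indices $I$ of the arrays it owns that were opened in this block;
- its estimates of the column indices $J$ of the arrays in which it is the partner that were opened in the previous main block.

The number $M_s$ of possible messages is $O\{e^{n(1-\eta)h_s}\}$. The class splits $[0,1)$ into $M_s$ equal cells and draws $\omega$ uniformly from the cell of its message. It generates its nodes in the block by the interval rule with kernels $q_r$.

The start-up blocks use the same rule with kernels $f_r$ and different channels. Each class $s$ owns one channel, with partner $s+1$ modulo $S+1$, share zero and rate $w_0=\frac12\min_s\ell_s(q^*)$.

At the end of a block, a message is *decoded* if the interval determined by the trajectory lies inside a single cell. All classes stop if some message is not decoded. They also stop if, in a main block, the product of the $f_r$ over the nodes of some class $s$ is less than $e^{-nc_s}$. Once both indices of an array have been decoded, its owner and partner perform their checks at the decoded location. A class stops if its own check fails. All classes stop after block $m$.

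We claim that no class stops early, with probability tending to one. Consider the ideal process in which every estimate of $J$ is replaced by its true value and no class stops. Its messages are independent and uniform. So it follows the kernels $f_r$ in start-up blocks and $q_r$ in main blocks.

By the ergodic theorem, the interval of class $s$ in a main block has length $e^{-n\{h_s+o_p(1)\}}$. This is exponentially smaller than a cell. Since $\omega$ is uniform, decoding succeeds with probability tending to one. The same argument applies to start-up blocks, where the entropy rate of class $s$ is $\ell_s(q^*)>w_0$.

The product of the $f_r$ over class $s$ in a main block is $e^{-n\{\ell_s(q)+o_p(1)\}}$, and $\ell_s(q)<c_s$. By Step 2, all estimates and checks succeed with probability tending to one. The number of blocks and channels is fixed. So the actual process agrees with the ideal one through block $m$, with probability tending to one.

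**Step 4: verifying (S1).** Let $B_s(x_{\le j})$ be the set of $\epsilon_s$ for which class $s$, when shown the history $x$, produces its own entries of $x_{\le j}$ without having stopped. These sets have the nesting and disjointness required by Lemma S2.

During start-up, the variables $\omega$ of class $s$ are independent and uniform under $\gamma$, and the kernels are $f_r$. So (S1) holds there.

Now let $x_{\le j}$ end in main block $i$, and suppose $B_s(x_{\le j})$ is nonempty. Let $x^0$ be its start-up part. The history determines the location of every completed check. Different checks use different coordinates of $\epsilon_s$. The partner's start-up checks are also independent of the class's own start-up outputs. All arrays opened in main blocks up to $i-2$ have been checked. Hence
$$
\gamma\{B_s(x_{\le j})\}\le F_s(x^0)\exp\{-m_0\lambda nw_0-(i-2)_+\,nc_s\}.
$$
Let $\delta_0>0$ be the smallest value of the kernels $f_r$. Use the stopping rule for the first $(i-2)_+$ main blocks, and $\delta_0$ for the remaining two at most. This gives
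$$
F_s(x_{\le j})\ge F_s(x^0)\exp\{-(i-2)_+\,nc_s-2nR\log(1/\delta_0)\}.
$$
So (S1) holds if $m_0\ge2R\log(1/\delta_0)/(\lambda w_0)$. This choice does not depend on $m$ or $n$.

**Step 5: conclusion.** Lemma S2 gives a model that satisfies A1–A2 and generates $P$. Each error coordinate is correlated with at most one other coordinate, which belongs to another class. Hence $\|\Gamma\|=\kappa$.

Whenever no class stops early, $X^\rho$ coincides with the output of the rules through block $m$. Therefore, as $K\to\infty$,
$$
\psi^\rho\to\frac{m_0}m\psi^*+\Big(1-\frac{m_0}m\Big)E_qy(V').
$$
Letting $m$ grow slowly with $K$ attains $E_qy(V')$. With Section S3.1 and compactness of $\mathcal I(\kappa)$, this proves (a) and (b).

### S3.3 First-order expansion

Put $D(q)=\sum_s\ell_s(q)-h(q)\ge0$. On $\mathcal Q$, this continuous function vanishes only at $q^*$. As $\kappa\to0$, the set $\{D\le\kappa^2\log|\mathcal V|\}$ therefore shrinks to $q^*$. On this set, the constraints $\ell_s\le h$ are eventually slack and $h(q)=h^*+o(1)$. So the feasible set in (4) lies between two sets of the form $\{D\le\kappa^2(h^*+o(1))\}$.

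Let $f(v'\mid v)$ be the transition matrix under $G$. The function
$$
\Lambda(\theta)=\max_{q\in\mathcal Q}\{\theta E_qy(V')-D(q)\}
$$
is the logarithm of the Perron root of the matrix $f(v'\mid v)e^{\theta y(v')}$ (Dembo and Zeitouni, 1998, Section 3.1). It is convex and analytic, with $\Lambda(0)=0$, $\Lambda'(0)=\psi^*$ and $\Lambda''(0)=\sigma^2$. Lagrange duality gives
$$
\max_{D(q)\le d}E_qy(V')=\inf_{\theta>0}\frac{\Lambda(\theta)+d}{\theta}=\psi^*+\sigma\sqrt{2d}+o(\sqrt d).
$$
The minimum is handled by replacing $y$ with $-y$. Since $\kappa/(1-\kappa)=\kappa+o(\kappa)$, part (c) follows. ∎

## S4. Proofs for terminal outcomes

**Proof of Theorem 3.** We treat the supremum; the infimum follows by replacing $Y$ with $1-Y$. We may assume $0<\kappa\le1/2$. In the outcome submodel, the intermediate trajectory has law $G$. Fix a value $x$ of it, and write $t=\Phi^{-1}\{\mu(x)\}$ and $T=T(x)$. We use two elementary facts: $\Phi$ is Lipschitz, and $\sup_v|\Phi(v/\sqrt{1-\kappa^2})-\Phi(v)|=O(\kappa^2)$.

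*Upper bound.* The vector $(\epsilon_1,\dots,\epsilon_S)$ is standard normal, and $\epsilon_{\mathbb M}$ is independent of it and of $\epsilon_Y$. So $\Pr(Y^\rho=1\mid X^\rho=x)$ is the probability that $\epsilon_Y$ lies in a set of measure $\mu(x)$, given that this vector lies in a set of measure $e^{-T}$.

Borell's theorem states that, for standard normal vectors with cross-covariance $\kappa I$, the joint probability of two sets of given measures is maximized by parallel half-spaces (Borell, 1985; Mossel and Neeman, 2015). By (R), it applies here. With $Z$ standard normal and $\Pr(Z\ge z)=e^{-T}$,
$$
\Pr(Y^\rho=1\mid X^\rho=x)\le E\Big\{\Phi\Big(\frac{t+\kappa Z}{\sqrt{1-\kappa^2}}\Big)\,\Big|\,Z\ge z\Big\}.
$$
For $u\ge0$, the Gaussian tail bound gives $\Pr(Z\ge\sqrt{2T}+u\mid Z\ge z)\le e^{-u^2/2}$. The right side above is thus at most $\Phi(t+\kappa\sqrt{2T})+O(\kappa)$, with an absolute constant.

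*Lower bound.* Let $M=\lceil1/\kappa\rceil$. Give each class $s\ge1$ a sufficiently long list of independent arrays, each with $M$ standard normal entries. Pair every entry with its own coordinate of $\epsilon_Y$, at correlation $\kappa$. The locations of the array maxima are independent uniform digits. They are independent of the values of the maxima.

Use these digits to select nested subintervals of $[0,1)$, dividing by $M$ at each level. Order the children of successive cells alternately upward and downward. This is the reflected Gray code: adjacent cells at a given level have digit strings that differ in exactly one place. Draw $\omega_s$ uniformly in the final cell.

Generate class $s$ from $\omega_s$ by the interval rule with kernels $f_j$, and complete its potential values by Lemma S2. Generate the intermediate nodes of class 0 with fresh variables.

The trajectory $x$ confines $\omega_s$ to an interval of length $F_s(x)$. At level $n=\lfloor-\log F_s(x)/\log M\rfloor$, this interval meets at most two adjacent cells. So it determines at least $n-1$ digits. Over all classes, $x$ determines some number $n_x\ge T/\log M-2S$ of digits.

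Let $W(x)$ be the sum of the coordinates of $\epsilon_Y$ at the corresponding locations, divided by $\sqrt{n_x}$. If $n_x=0$, let $W(x)$ be a fresh normal variable. Define
$$
Y(\mathbf a_Y,x)=\mathbb 1\{W(x)\ge-t\}.
$$
For fixed $x$, $W(x)$ is standard normal, so this variable has the required law. No node of $\mathbb L$ is compatible with $\mathbf a_Y$, and the intermediate nodes of different classes use independent errors. The condition of Section S2 therefore holds.

Given $X^\rho=x$, the variable $W(x)$ equals $\kappa n_x^{-1/2}$ times a sum of $n_x$ independent maxima, plus independent $N(0,1-\kappa^2)$ noise. Each maximum has variance at most one and mean $\theta_M\sqrt{2\log M}$, where $\theta_M\le1$ and $\theta_M\to1$. Hence
$$
\Pr(Y^\rho=1\mid X^\rho=x)\ge\Phi\big(t+\theta_M\kappa\sqrt{2T}\big)-O\big\{\kappa(1+\sqrt{S\log M})\big\}.
$$
The same bound holds when $n_x=0$, since then $T\le2S\log M$. Finally, $|t|$ is bounded in terms of $\delta$. So $\Phi(t+v)-\Phi(t+\theta_Mv)\to0$ uniformly over such $t$ and all $v\ge0$. Averaging over $x$ completes the proof. ∎

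**Proof of Corollary 2.** The assumptions give $H(G)\le(N+1)\log(1/\delta)$, $T\ge\delta^2N$ and $\psi\in[\delta,1-\delta]$.

By Theorem 1, the diameter tends to zero if $\kappa_N\sqrt N\to0$. Along any subsequence where $\kappa_N\sqrt N$ is bounded, $\mathrm{kl}(\psi\|\psi^\rho)$ is bounded, so $\Theta(\kappa_N)$ stays away from zero and one.

The sets $\Theta(\kappa)$ increase with $\kappa$. Suppose $\kappa_N\sqrt N\ge c>0$ along a subsequence. Theorem 3 at correlation $c/\sqrt N$ bounds the diameter away from zero there. If $\kappa_N\sqrt N\to\infty$, apply Theorem 3 at correlation $\min(\kappa_N,N^{-1/4})$. The two values in (5) then tend to zero and one. ∎

## S5. Proof of Proposition 1

(a) Let node $j\in\mathbb L$ have continuous conditional distribution function $C_j(\cdot\mid x_{<j})$. Take $M$ independent standard normal pairs $(Z_i,W_i)$ with correlation $\kappa$. Place $Z$ in class $s(j)$ and $W$ in class 0. Let $I$ be the location of the maximum of $Z$, and let $U$ be a fresh uniform variable. Set
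$$
X_j(\mathbf a_j,x_{<j})=C_j^{-1}\{(I-1+U)/M\mid x_{<j}\},\qquad 
Y(\mathbf a_Y,x)=\mathbb 1\big[W_{i(x)}\ge-\Phi^{-1}\{\mu(x)\}\big],
$$
where $i(x)=\max\{1,\lceil MC_j(x_j\mid x_{<j})\rceil\}$. Generate all other nodes with fresh variables.

No treatment history is compatible with both node $j$ and the outcome, so the condition of Section S2 holds. The intermediate trajectory has law $G$ for every $M$, and $i(X^\rho)=I$ almost surely. As $M\to\infty$, $W_I\to\infty$ in probability. Hence $\psi^\rho\to1$. Replacing $W$ by $-W$ in the definition of the outcome gives $\psi^\rho\to0$.

(b) Let $z=(z_1,\dots,z_{N+1})$ collect the scores along the nested trajectory, which is a function of $z$. Embed the matrices $O_j$ in the full error space, and place them side by side to form $O(z)$. Its columns are orthonormal, and its $j$th block depends only on $z_{<j}$.

By successive Gaussian conditioning, the density of the scores at $z$ is the $N\{0,I+B(z)\}$ density evaluated at $z$, where $B(z)=O(z)^\top\Gamma O(z)$. This matrix has zero diagonal blocks and norm at most $\kappa$. When $\Gamma=0$, the scores are standard normal and the trajectory has law $G$. Data processing gives
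$$
\mathrm{KL}(G\|Q)\le\tfrac12E_\gamma\big[-z^\top Bz+z^\top B^2(I+B)^{-1}z+\log\det(I+B)\big].
$$
For $i<j$, the block $B_{ij}$ depends only on $z_{<j}$, so $E_\gamma(z^\top Bz)=0$. The second term is at most $\kappa^2|z|^2/(1-\kappa)$. The third is at most $\operatorname{tr}B=0$. Since $E_\gamma|z|^2=\sum_jd_j$, the result follows. ∎

## References

Avin, C., Shpitser, I., and Pearl, J. (2005). Identifiability of path-specific effects. *Proceedings of IJCAI*, 357–363.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **70**, 1–13.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing* **41**, 1299–1317.

Daniels, M. J., Roy, J. A., Kim, C., Hogan, J. W., and Perri, M. G. (2012). Bayesian inference for the causal effect of mediation. *Biometrics* **68**, 1028–1036.

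Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.

Ding, P. and VanderWeele, T. J. (2016). Sharp sensitivity bounds for mediation under unmeasured mediator-outcome confounding. *Biometrika* **103**, 483–490.

Gossner, O., Hernández, P., and Neyman, A. (2006). Optimal use of communication resources. *Econometrica* **74**, 1603–1636.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. *Proceedings of STOC*. Numbering follows arXiv:1901.09100.

Hadar, U. and Shayevitz, O. (2019). Distributed estimation of Gaussian correlations. *IEEE Transactions on Information Theory* **65**, 5323–5338.

Han, T. S. and Hoshi, M. (1997). Interval algorithm for random number generation. *IEEE Transactions on Information Theory* **43**, 599–611.

Imai, K., Keele, L., and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science* **25**, 51–71.

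Kenny, D. A., Korchmaros, J. D., and Bolger, N. (2003). Lower level mediation in multilevel models. *Psychological Methods* **8**, 115–128.

Levis, A. W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Liu, J., Cuff, P., and Verdú, S. (2017). Secret key generation with limited interaction. *IEEE Transactions on Information Theory* **63**, 7358–7381.

Miles, C., Kanki, P., Meloni, S., and Tchetgen Tchetgen, E. J. (2017). On partial identification of the natural indirect effect. *Journal of Causal Inference* **5**, 20160004.

Mossel, E. and Neeman, J. (2015). Robust optimality of Gaussian noise stability. *Journal of the European Mathematical Society* **17**, 433–482.

Ohnishi, Y. and Li, F. (2026). Sensitivity analysis for causal mediation: bridge score, sharp sensitivity bounds, and calibration. arXiv:2605.18724.

Ou, X., He, X., and Nabi, R. (2026). Inference for causal path-specific effects in longitudinal studies with repeated treatments and multiple mediators. arXiv:2610.34349.

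Pearl, J. (2001). Direct and indirect effects. *Proceedings of UAI*, 411–420.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* **7**, 1393–1512.

Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*, 103–158. Oxford University Press.

Shpitser, I. and Tchetgen Tchetgen, E. J. (2016). Causal inference with a graphical hierarchy of interventions. *Annals of Statistics* **44**, 2433–2466.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. *Annals of Statistics* **40**, 1816–1845.
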